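# REGULAR REGRESSIONS WHOSE MARGINAL VIEWS ALL HAVE AT MOST ONE-DIMENSIONAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative graphical procedure of Chiaromonte and Cook (2002) advances when a plot of the response against two linear combinations of the predictors can be reduced to one combination. We determine, among regular regressions, those in which every such plot can be reduced. Here "regular" means that there are at least three predictors, that their density is smooth, rapidly decreasing and positive exactly on a convex set, and that the conditional law of the response is nowhere locally constant. Up to affine transformations there are three families. In the first, the redundant predictors are independent normal noise. The second consists of tilted spherical laws, and includes logistic regressions with non-normal predictors. In the third, the link is a linear fractional function of a Weierstrass ℘-function, and the predictor density combines two normal kernels whose variances are in the ratio 3 to 1. In all three, every marginal view is consistent and efficient.

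*Key words and phrases:* Central subspace, marginal view, premature termination, characterization of distributions, elliptic functions.

## 1. Introduction

A regression of a real response $Y$ on $X\in\mathbb R^p$ can be inspected only a few dimensions at a time. One chooses a subspace $T$, called a *window*, and looks at the *marginal view* $\{Y,P_TX\}$, where $P_T$ is the orthogonal projection on $T$. The target is the central subspace $S_{Y|X}$, the smallest subspace $S$ for which $Y\perp\!\!\!\perp X\mid P_SX$.

Chiaromonte and Cook (2002) approach this target by iteration. Working with the standardized predictor $Z$, they take a window, typically a plane, and replace it with the central subspace $S_{Y|P_TZ}$ of its view. They then repeat the operation in the smaller space that results.

Two things can go wrong. The step may discard relevant information, which they exclude by assuming *marginal consistency*, $S_{Y|P_TZ}\supseteq P_TS_{Y|Z}$. It may also discard nothing, so that the iteration terminates prematurely. The best case is an *efficient* view:

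$$S_{Y|P_TZ}=P_TS_{Y|Z}.\tag{1.1}$$

In this article we ask: *for which regressions can every two-dimensional window be reduced?* Single-index regressions with normal predictors are an example, and one might expect normality to be essentially necessary. We show that, under regularity conditions, there are exactly two further families.

### 1.1 *Two illustrations*

Let $Y=\pm1$, and suppose that

$$\Pr(Y=y,\,X\in dx)=e^{y\beta\cdot x}F(|x|)\,dx$$

for some radial function $F$. This is a logistic regression with log-odds $2\beta\cdot x$. For $x\in T$, integration over $T^\perp$ produces the factor $\int_{T^\perp}e^{y\beta\cdot z}F(|x+z|)\,dz$. The substitution $z\mapsto -z$ shows that it does not depend on $y$. Every view is therefore logistic, with log-odds $2\beta\cdot P_TX$, whatever $F$ may be.

The second illustration is less easily anticipated. Write $u=e_1\cdot x$, let $Y\in\{0,1\}$, and take

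$$\Pr(Y=y,\,X\in dx)\propto u^{2y}\{e^{-|x|^2}+u\,e^{-3|x|^2}\}\,dx.\tag{1.2}$$

The expression in braces is positive. Fix $x\in T$, and put $a=e_1\cdot x$ and $b=|P_{T^\perp}e_1|$. Along $x+T^\perp$, the two kernels make $u$ normal with mean $a$ and variances $b^2/2$ and $b^2/6$. For the first, $E(u^2)=a^2+b^2/2$. For the second, $E(u^3)=(a^2+b^2/2)E(u)$. The odds in the view are thus $a^2+b^2/2$, again a function of one linear combination.

### 1.2 *Earlier work and plan*

The closest earlier results are the sufficient conditions for efficiency in Cook (1994, Lemma 4.1) and Chiaromonte and Cook (2002, Subsection 4.2.6); see also Cook (1998). They are independence or conditional independence statements among the predictors. We will see that they do not account for the two further families.

Normality and sphericity have been characterized through other regression properties. Eaton (1986) characterized spherical laws by conditional means, and we use his argument at one step. Bura and Forzani (2015) showed that, in their model with elliptically contoured $X\mid Y$, a nontrivial linear sufficient reduction requires normality. In work on missing data, Reyero Lobo *et al.* (2024) showed that with independent predictors a logistic model does not survive the omission of a relevant predictor. Our problem prescribes neither a link nor a model for the predictors, and we know of no earlier classification for it.

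Section 2 relates reducible windows to the structural dimension. Section 3 gives the classification, Section 4 applies it to the iterative procedure, and Section 5 discusses its scope. Proofs are collected in a technical appendix.

## 2. Reducible windows and structural dimension

A subspace $S$ with $Y\perp\!\!\!\perp X\mid P_SX$ is a dimension-reduction subspace (DRS). Call a window $T$ *reducible* if $Y\perp\!\!\!\perp P_TX\mid P_SX$ for some proper subspace $S\subset T$. Reducibility of all windows of a given dimension is unaffected by nonsingular affine transformations of $X$.

The reductions found in different windows are not required to be related in any way. Nevertheless, they bound the structural dimension.

**PROPOSITION 2.1.** *Let $X$ have a density, and let $1\le k\le p$. The reducible $k$-dimensional windows form a closed set. If all $k$-dimensional windows are reducible, the regression has a DRS of dimension $k-1$.*

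We call a regression *regular* if $p\ge3$ and the following hold.

**(R1)** $X$ has a $C^\infty$ density $f$ which, together with all its derivatives, decreases faster than every power of $|x|$. The set $\Omega=\{f>0\}$ is convex.

**(R2)** There is no open ball in $\Omega$ such that $Y$ and $X$ are independent given that $X$ lies in the ball.

The support may be bounded or unbounded, and no smoothness is required of $Y\mid X$. A central subspace exists whenever the predictor density is positive exactly on an open convex set (Cook (1998), Proposition 6.4). Under (R1) this applies to the regression and to each of its views. We write $d_{Y|X}=\dim S_{Y|X}$.

## 3. The classification

### 3.1 *Three families*

Write $X=(U,V)$ and $x=(u,v)$, with $u\in\mathbb R$ and $v\in\mathbb R^{p-1}$. Below, $A$ and $B$ are finite signed measures on the response space. The parameters are understood to be such that the formula defines a regular regression.

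**(N) The normal family.** $V$ is standard normal and independent of $(Y,U)$.

**(S) The tilted spherical family.** For a real $\kappa$, a basis $h_0,h_1$ of the solutions of $h''=\kappa h$, and a function $F$,

$$\Pr(Y\in dy,\,X\in dx)=\{A(dy)h_0(u)+B(dy)h_1(u)\}F(|x|)\,dx.$$

**(W) The Weierstrass family.** For real $\alpha,\beta$ and $\delta\neq0$, with $Q(x)=|v|^2+\alpha u^2+\beta u$,

$$\Pr(Y\in dy,\,X\in dx)=\sigma(u)^2\{A(dy)+B(dy)\wp(u)\}\{e^{-Q(x)}+\delta\,\sigma(2u)e^{-3Q(x)}\}\,dx.$$

Here $\sigma$ and $\wp$ are the Weierstrass functions with real invariants $g_2,g_3$, degenerate cases included. The product $\sigma^2\wp$ is entire.

In (S), conditional probabilities are linear fractional functions of an exponential, of $u$, or of a tangent, according as $\kappa$ is positive, zero or negative. Example (1.2) is (W) with $g_2=g_3=0$, for which $\sigma(u)=u$ and $\wp(u)=u^{-2}$.

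Every real pair $(g_2,g_3)$ occurs. Take a binary response with odds $\wp(u)-e$, where $e$ is a lower bound for $\wp$ on the real line. Since $\sigma$ and its derivatives are $O(e^{Mu^2})$ for some $M$, a large $\alpha$ and a small $\delta$ give a regular regression after normalization.

### 3.2 *The main result*

**THEOREM 3.1.** *For a regular regression, the following are equivalent.*

(a) *Every two-dimensional window is reducible.*

(b) *$d_{Y|X}=1$, and all two-dimensional windows making a sufficiently small angle with the line $S_{Y|X}$ are reducible.*

(c) *$d_{Y|X}=1$, and (1.1) holds for every subspace $T$.*

(d) *After a nonsingular affine transformation of $X$, the regression belongs to (N), (S) or (W).*

Thus marginal consistency, which is an assumption in Chiaromonte and Cook (2002), is a consequence of (a).

The main work is to pass from (b) to (d). We first show that $V\mid U$ is spherical in suitable coordinates. The densities of the views then solve a wave equation, and reducibility imposes additional differential identities. These leave three possibilities, according to the form of the density as a function of $|v|^2$.

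The exceptional family has a mechanical explanation. An elastic collision of masses 1 and 3, with velocities $u$ and $\tilde u$, reverses $u-\tilde u$ and exchanges $u+\tilde u$ with $2\tilde u$. It therefore changes the sign of

$$\sigma(u-\tilde u)\,\sigma(u+\tilde u)\,\sigma(2\tilde u).$$

This is the classical antisymmetry of the elliptic Weyl denominator of type $A_2$ (cf. Macdonald (1972)). Here it is exactly the cancellation that makes the views reducible.

## 4. Consequences for graphical iteration

Consider the population version of the procedure. At each stage a plane $T$ is chosen in the current subspace and replaced with $S_{Y|P_TZ}$, while its orthogonal complement in that subspace is retained.

**COROLLARY 4.1.** *If a regular regression satisfies (d), the procedure reaches $S_{Y|Z}$ in at most $p-1$ steps, for every choice of planes. For any other regular regression, a nonempty open set of planes gives no reduction at the first step. When $d_{Y|Z}=1$, such planes occur at arbitrarily small angles to $S_{Y|Z}$.*

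Indeed, under (c) each step lowers the dimension and retains $S_{Y|Z}$. The other statements follow from Theorem 3.1 and Proposition 2.1. Outside the three families, then, no positive bound on the error of a preliminary direction guarantees that every plane containing it is reducible.

In (S) and (W), all the conditional laws of $Y$ lie in the span of two measures. Richer responses therefore characterize normality.

**COROLLARY 4.2.** *Suppose that, in a regular regression, the functions $x\mapsto\Pr(Y\in D\mid X=x)$, with $D$ Borel, span a space of dimension at least three. Then every two-dimensional window is reducible if and only if the regression is affinely equivalent to one in (N).*

This covers regular regressions $Y=g(X)+\varepsilon$ with continuous $g$ and independent error, because distinct translates of a probability law are linearly independent. For these, a spherical but non-normal predictor always has irreducible planes.

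The conditional independence condition of Chiaromonte and Cook (2002, Subsection 4.2.6) involves only $T$, the law of $Z$ and $S_{Y|Z}$. Suppose it holds for every plane in a regular regression with one-dimensional structure. It then also holds when the response is replaced with the index $U$ itself, and Corollary 4.2 forces (N). The efficiency of the remaining laws in (S) and (W) comes from a match between the link and the predictor density.

## 5. Discussion

Among regular regressions, reducibility of all planes determines the structural dimension, the reducing direction in every view, and the form of the joint law. For binary responses it allows the two exceptional families as well as the normal one.

The results concern populations. Condition (R2) excludes regressions with flat regions, such as noiseless classification, and (R1) excludes polynomial tails. We make no classification claim for those cases. Proposition 2.1 applies to windows of every dimension, but we have not classified the regressions in which all three-dimensional windows are reducible.

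## Appendix

### *Reducible windows*

Enumerate the rationals as $y_1,y_2,\dots$, and put $\xi=(2^{-j}1\{Y\le y_j\})_{j\ge1}\in\ell^2$. Define

$$\Gamma(T)=E\|E(\xi\mid P_TX)\|^2.$$

For $S\subseteq T$ we have $\Gamma(S)\le\Gamma(T)$, with equality exactly when $Y\perp\!\!\!\perp P_TX\mid P_SX$.

**LEMMA A.1.** *If $X$ has a density, $\Gamma$ is continuous on the subspaces of each fixed dimension.*

PROOF. For an orthogonal map $R$, let $a_R$ and $b_R$ be the marginals on $T$ of $E(\xi\mid X=Rx)f(Rx)$ and $f(Rx)$. They depend continuously on $R$ in $L^1$, and $\Gamma(RT)=\int_T\|a_R\|^2/b_R$. The function $\|a\|^2/b$, taken as zero at the origin, is Lipschitz on the cone $\|a\|\le b$. ∎

PROOF OF PROPOSITION 2.1. A $k$-dimensional $T$ is reducible exactly when $\Gamma(T)=\Gamma(S_T)$ for some $(k-1)$-dimensional $S_T\subset T$. Closedness follows from Lemma A.1 and compactness.

Suppose that all such $T$ are reducible, and let $S$ maximize $\Gamma$ in dimension $k-1$. For each $k$-dimensional $T\supset S$,

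$$\Gamma(S)\le\Gamma(T)=\Gamma(S_T)\le\Gamma(S).$$

Every $a\in\mathbb R^p$ belongs to such a $T$, so $E[\{\xi-E(\xi\mid P_SX)\}e^{ia\cdot X}]=0$. Uniqueness of Fourier transforms gives $E(\xi\mid X)=E(\xi\mid P_SX)$. ∎

Since (R2) excludes independence, this proves (a)⇒(b) in Theorem 3.1. The implication (c)⇒(a) is immediate.

### *Conventions*

From now on the regression is regular, $X=(U,V)$, $Y\perp\!\!\!\perp V\mid U$, and $n=p-1\ge2$. Let $I$ be the open interval on which $U$ has positive density. Let $\mathcal M$ be the linear space of functions

$$m(u)=E\{\theta(Y)\mid U=u\},\qquad\theta\text{ bounded and measurable}.$$

These are defined almost everywhere on $I$, and set to zero outside it. Primes denote derivatives in $u$, in the sense of distributions when necessary. By (R2), for a smooth function $a$ on an open subset of $I$ or of $I\times\mathbb R$,

$$a\,m'=0\ \text{ for all }m\in\mathcal M\quad\Longrightarrow\quad a=0.\tag{A.1}$$

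If $\mathcal M=\mathrm{Span}(1,m)$, the two coefficients of $\Pr(Y\in D\mid U)$ are finite signed measures in $D$, being fixed linear combinations of $\Pr(Y\in D)$ and $E\{m(U)1_D(Y)\}$. To establish (S) or (W), it therefore suffices to identify $f$ and $\mathcal M$.

We use the following identities (Whittaker and Watson (1927), Chapter 20), which persist in the degenerate cases:

$$\begin{gathered}
\wp=-(\log\sigma)'',\qquad \wp'^2=4\wp^3-g_2\wp-g_3,\qquad \wp'(u)=-\frac{\sigma(2u)}{\sigma(u)^4},\\
\wp(2u)=\frac{\wp''(u)^2}{4\wp'(u)^2}-2\wp(u),\qquad
\wp(u)-\wp(\tilde u)=-\frac{\sigma(u+\tilde u)\sigma(u-\tilde u)}{\sigma(u)^2\sigma(\tilde u)^2}.
\end{gathered}\tag{A.2}$$

The function $\sigma$ is odd and entire, and its zeros are the periods of $\wp$. Every nonconstant analytic solution of the second equation is a complex translate of $\wp$.

### *Efficiency of the three families*

**LEMMA A.2.** *Suppose that $f(u,v)=\alpha_1(u)e^{-|v|^2}+\alpha_3(u)e^{-3|v|^2}$, with $\alpha_1\not\equiv0$. For $m\in\mathcal M$, set*

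$$D_m(u,\tilde u)=\{m(u)-m(\tilde u)\}\alpha_1(u)\alpha_3(\tilde u),\qquad R(u,\tilde u)=\Big(\frac{3\tilde u-u}{2},\frac{u+\tilde u}{2}\Big).$$

*If $D_m\circ R=-D_m$ a.e., then $E\{m(U)\mid V\}$ is constant, and for every $\epsilon>0$ the regression of $m(U)$ on $(U+\epsilon V_1,V_2,\dots,V_n)$ depends only on its first argument. Conversely, if the regression on $(U+\epsilon V_1,V_2)$ has this property for all small $\epsilon>0$, then $D_m\circ R=-D_m$ a.e.*

PROOF. Both $\alpha_j$ are rapidly decreasing, and $\alpha_1\ge0$. For $j=1,3$, put

$$L_j(m)=\int m(u)\alpha_j(u)e^{-j(t-u)^2/\epsilon^2}du.$$

Either regression is a function of $t=U+\epsilon V_1$ alone exactly when $L_1(m)L_3(1)=L_1(1)L_3(m)$. It then equals $L_1(m)/L_1(1)$.

In the coordinates $a=(u+3\tilde u)/4$ and $b=u-\tilde u$, the map $R$ is $(a,b)\mapsto(a,-b)$, and the condition reads

$$\iint D_m\exp[-\{4(t-a)^2+\tfrac34b^2\}/\epsilon^2]\,da\,db=0\quad\text{for all }t.$$

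Oddness in $b$ implies this. It also implies $\iint D_m=0$, which in the same way makes $E\{m(U)\mid V\}$ constant. Conversely, Gaussian deconvolution in $a$, followed by uniqueness of Laplace transforms in $b^2$, shows that the even part of $D_m$ vanishes. ∎

In (W), the functions $\alpha_1,\alpha_3$ have the common factor $\sigma^2(a_0+b_0\wp)$, and each $m$ has the form $(a_1+b_1\wp)/(a_0+b_0\wp)$. By (A.2),

$$D_m=\text{const}\cdot\sigma(u-\tilde u)\sigma(u+\tilde u)\sigma(2\tilde u)\,e^{-\alpha(u^2+3\tilde u^2)-\beta(u+3\tilde u)},\tag{A.3}$$

which is odd under $R$.

PROOF OF (d)⇒(c). In each family the joint law is invariant under orthogonal maps of $V$. Standardization therefore only centers $U$ and rescales $U$ and $V$ by scalars.

If $P_Te_1=0$, the view is a function of $V$. If $e_1\in T$, (1.1) is clear. Otherwise, decompose $T$ orthogonally into $\mathrm{Span}(P_Te_1)$ and $T\cap e_1^\perp$. After an orthogonal map of $V$, the first part corresponds to $t=U+\epsilon V_1$ with $\epsilon>0$, and the second to some of $V_2,\dots,V_n$. It thus suffices to show that

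$$Y\perp\!\!\!\perp V,\qquad Y\perp\!\!\!\perp(V_2,\dots,V_n)\mid t,\qquad Y\text{ is not independent of }t.$$

For (N), the first two statements are immediate, and Gaussian deconvolution gives the third.

For (W), the first two follow from Lemma A.2 and (A.3). If $L_1(m)/L_1(1)$ is constant, deconvolution shows that $m$ is constant, since $\alpha_1\ne0$ a.e. This gives the third.

For (S), every solution of $h''=\kappa h$ satisfies $h(a+b)+h(a-b)=2h(a)h_*(b)$, where $h_*$ is the even solution with $h_*(0)=1$. Integrate $h(u)F(|x|)$ along lines orthogonal to a hyperplane. The result at a point $x$ of the hyperplane is $h(e_1\cdot x)$ times a factor independent of $h$. Hence $E\{m(U)\mid V\}$ is constant, and

$$E\{m(U)\mid t,V_2,\dots,V_n\}=m\{t/(1+\epsilon^2)\}.$$

This is nonconstant whenever $m$ is, because $m$ is analytic. ∎

The rest of the Appendix proves (b)⇒(d).

### *Spherical symmetry of the redundant predictors*

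**LEMMA A.3.** *Under (b), affine coordinates can be chosen so that $f(u,v)$ depends on $v$ only through $|v|$, and*

$$Y\perp\!\!\!\perp V_2\mid U+\epsilon V_1\quad\text{for all small }\epsilon>0.\tag{A.4}$$

PROOF. Put $\mu(u)=E(V\mid U=u)$. Transform $V$ so that its conditional covariance is the identity at one point $u_*\in I$. Fix orthonormal $z,w\in\mathbb R^n$, and let $T_\epsilon$ be the window with coordinates $(U+\epsilon z\cdot V,\,w\cdot V)$.

By Lemma A.1, $\Gamma(T_\epsilon)\to\Gamma(\mathbb R^p)$ as $\epsilon\downarrow0$. For small $\epsilon$, the central subspace of this view is therefore a line. Every limit of these lines is a DRS, and so is the $U$-axis. The line thus corresponds to $U+\zeta\cdot V$, where $\zeta=\epsilon z+b_\epsilon w\to0$.

Define

$$g_\zeta(u,s)=E\{m(U)\mid U+\zeta\cdot V=u,\ w\cdot V=s\},\qquad M_j(u,s)=\int_{w\cdot v=s}(\zeta\cdot v)^jf(u,v)\,dv.$$

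Taylor expansion against a test function shows that the numerator of $g_\zeta$ is

$$mM_0-(mM_1)'+\tfrac12(mM_2)''+O(|\zeta|^3),$$

with remainder controlled by the $C^3$ norm of the test function. The denominator has the same expansion with $m=1$, valid locally uniformly with all derivatives. Hence, as distributions on the convex open set $\{M_0>0\}$,

$$\begin{gathered}
g_\zeta=m-m'\frac{M_1}{M_0}+\Xi_\zeta+O(|\zeta|^3),\\
\Xi_\zeta=\frac{m''M_2}{2M_0}+m'\Big(\frac{M_2'}{M_0}-\frac{M_1M_1'}{M_0^2}\Big).
\end{gathered}\tag{A.5}$$

By the choice of $\zeta$, we have $\partial_sg_\zeta=0$ for every $m\in\mathcal M$.

*First order.* Let $\zeta_0$ be a limit of $\zeta/|\zeta|$. By (A.5) and (A.1), $E(\zeta_0\cdot V\mid U=u,\,w\cdot V=s)$ does not depend on $s$. Taking a covariance at $u_*$ gives $\zeta_0\cdot w=0$. Thus $\zeta_0=z$, $b_\epsilon=o(\epsilon)$, and

$$E\{z\cdot(V-\mu(u))\mid U=u,\,w\cdot V\}=0.$$

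This holds for all orthonormal $z,w$. The conditional characteristic function of $V-\mu(u)$ therefore has radial gradient, and the conditional law is spherical, as in Eaton (1986).

*Second order.* Write $\mu_z=z\cdot\mu$ and $\mu_w=w\cdot\mu$. Now $M_1/M_0=\epsilon\mu_z+b_\epsilon s$, so (A.5) gives

$$b_\epsilon m'=\epsilon^2\partial_s\Xi_z+o(\epsilon^2).$$

Testing with one nonconstant $m$ shows that $b_\epsilon/\epsilon^2$ has a finite limit $b$. Hence $\partial_s\Xi_z=bm'$ for all $m$.

Take $\zeta=z$ in the $M_j$, and put $N=M_2-\mu_z^2M_0$ and $\bar s=s-\mu_w(u)$. Then

$$\Xi_z=\tfrac12m''(N/M_0+\mu_z^2)+m'(N'/M_0+\mu_z\mu_z').$$

By sphericity, $N$ and $M_0$ are even in $\bar s$, and integration by parts gives $\partial_sN=-\bar sM_0$. The odd part of $N'$, the derivative being taken at fixed $s$, is therefore $\mu_w'\bar sM_0$. Taking even parts in $\partial_s\Xi_z=bm'$ yields $(\mu_w'-b)m'=0$. By (A.1), $\mu_w$ is affine, for every $w$.

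Replace $V$ with $V-\mu(U)$. This is an affine change, so (b) still holds, and $f$ is now radial in $v$. As above, the central subspace of the view $(U+\epsilon V_1,V_2)$ corresponds to some $U+\epsilon V_1+b_\epsilon V_2$. The joint law is invariant under $V_2\mapsto-V_2$, so uniqueness of the central subspace forces $b_\epsilon=0$. ∎

### *Differential identities*

Let $f_2(u,r)$ be the density of $(U,V_1,V_2)$, with $r=(v_1^2+v_2^2)/2$. For $\tau=\epsilon^2/2$ and $r>0$, define

$$\begin{aligned}
G^m(u,r,\tau)&=\int m(u-\epsilon z)f_2(u-\epsilon z,\,r+z^2/2)\,dz\\
&=(2\tau)^{-1/2}\int m(\tilde u)f_2\Big(\tilde u,\,r+\frac{(u-\tilde u)^2}{4\tau}\Big)d\tilde u.
\end{aligned}\tag{A.6}$$

This is the density of $(U+\epsilon V_1,V_2)$ at $(u,\sqrt{2r})$, weighted by $m(U)$. Put $G=G^1$ and $\phi=G|_{\tau=0}$, and let $K$ be the operator $KF(r)=\int_r^\infty F$.

For $\tau>0$, the second expression is smooth, and direct differentiation gives

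$$(\partial_\tau\partial_r+\partial_u^2)G^m=0,\qquad\text{hence}\qquad G^m_\tau=K(G^m)''.\tag{A.7}$$

This is a rotationally symmetric form of John's (1938) equation for line integrals.

The first expression in (A.6) is smooth and even in $\epsilon$ as a distribution in $u$. A smooth even function of $\epsilon$ is a smooth function of $\epsilon^2$ (Whitney (1943)), so (A.7) extends to $\tau=0$ in this sense. Near a point where $m$ is smooth, $G^m$ is an ordinary smooth function up to $\tau=0$. Indeed, by (R1), values of $\tilde u$ away from that point contribute a term that vanishes to infinite order at $\tau=0$.

By (A.4), $G^m=g(u,\tau)G$ for $u$ in compact subsets of $I$ and small $\tau$. Here $g$ is the regression of $m(U)$ on $U+\epsilon V_1$, and it has the same smoothness as $G^m$. Differentiating at $\tau=0$ gives, on $I$,

$$m''K\phi+2m'K\phi'=g_1\phi,\tag{A.8}$$

where $g_1$ is a distribution in $u$ alone.

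Define the *rank* at $u\in I$ as the dimension of the span of $\phi,K\phi,K^2\phi$, regarded as functions of $r$. It is 1, 2 or 3, and is lower semicontinuous. When it is at most 2, the span is invariant under $K$, and hence under $\partial_r=-K^{-1}$. In that case $\phi(u,\cdot)$ is an exponential polynomial.

**LEMMA A.4.** *Let $J\subseteq I$ be an open interval on which the rank is at least 2. The restriction of $\mathcal M$ to $J$ is $\mathrm{Span}(1,m)$, where $m$ is smooth and $m'$ has no zero. For this $m$, define near $J\times\{\tau=0\}$*

$$H=|g'|^{-1/2},\qquad q=H''/H,\qquad c=g_\tau/(2g'),\qquad\Psi=G/H.$$

*Then both $h=H$ and $h=gH$ satisfy*

$$h''=qh,\qquad h_\tau=2ch'-c'h,\tag{A.9}$$

*and*

$$K\Psi'=c\Psi,\qquad\text{so that}\qquad\Psi'+c\Psi_r=0,\tag{A.10}$$

$$q_\tau=2cq'+4c'q-c''',\tag{A.11}$$

$$q'K^2\Psi+2c''K\Psi=(c_\tau-2cc')\Psi.\tag{A.12}$$

Up to constants, $q$ and $c$ are the Schwarzian invariants used in Painlevé analysis, where (A.11) is a familiar compatibility relation (Weiss (1983), Conte (1989)).

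PROOF. Locally, choose two values of $r$ at which the vectors $(\phi,K\phi)$ are independent, and eliminate $g_1$ from (A.8). This gives $m''+a(u)m'=0$, with a smooth coefficient common to all $m\in\mathcal M$. The first assertion follows, using (R2).

Equations (A.9) follow from the definitions. Equating $(H'')_\tau$ and $(H_\tau)''$ gives (A.11).

Applying (A.7) to $G$ and $gG$ gives $g_\tau G=g''KG+2g'KG'$. Since $g''H+2g'H'=0$, this is (A.10). Substituting $G=H\Psi$ in (A.7) now gives

$$\Psi_\tau=c\Psi'+2c'\Psi+qK\Psi.$$

Using (A.10) and its derivative in $u$, we obtain

$$\begin{aligned}
K\Psi_\tau'&=c^2\Psi'+4cc'\Psi+(2c''+cq)K\Psi+q'K^2\Psi,\\
(c\Psi)_\tau&=c^2\Psi'+(c_\tau+2cc')\Psi+cqK\Psi.
\end{aligned}$$

The left sides are equal by (A.10), which proves (A.12). ∎

At $\tau=0$ we write $h_0=H$, $h_1=mH$, $\mathbf h=(h_0,h_1)^{\mathsf T}$ and $\psi=\phi/h_0$. We let $C$ be a primitive of $c(\cdot,0)$.

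### *The tilted spherical case*

**LEMMA A.5.** *Let $h_0,h_1$ be independent solutions of $h''=\kappa h$, with $h_0>0$ on $I$ and $\mathcal M=\mathrm{Span}(1,h_1/h_0)$. Suppose that $\psi=\phi/h_0$ satisfies $K\psi'=C'\psi$ on $I$, where $C$ is a polynomial of degree at most two. Then (S) holds after an affine change of $U$.*

PROOF. Regard $f$ as a function of $u$ and $r=|v|^2/2$. Marginalization to one coordinate of $V$ commutes with $K$ and $\partial_u$. It is also injective on integrable radial functions, by Fourier transformation. Hence $f/h_0$ satisfies the same equation as $\psi$, and is constant along each connected arc of $r-C(u)=\text{const}$ in $I\times(0,\infty)$.

An arc carrying a nonzero constant cannot reach an end of $I$. Along such an arc, $(f,fh_1/h_0)$ is a fixed nonzero multiple of $\mathbf h$, and it would tend to zero because $h_1/h_0$ is bounded. But $\mathbf h$ neither vanishes at a finite point nor tends to zero at $\pm\infty$.

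If $C$ were convex, every maximal arc would reach an end of $I$. So $C$ is strictly concave, and we may arrange that $C=-u^2/2$. The arcs now describe spheres. Those carrying a nonzero constant lie over $I$, except possibly for their poles. Hence $f=h_0(u)F(|x|)$ a.e. ∎

Derivatives at $\tau=0$ do not carry information across intervals on which $V\mid U$ is normal. To cross them we use the following form of Holmgren's theorem (Hörmander (1983), Theorem 8.6.8).

*Let $O_1\subset O_2$ be open convex sets, and let $P$ be a differential operator with constant coefficients. Suppose that every characteristic hyperplane meeting $O_2$ meets $O_1$. Then a solution of $Pw=0$ in $O_2$ that vanishes in $O_1$ vanishes in $O_2$.*

**LEMMA A.6.** *If the rank is 3 at some point, then (S) holds after an affine change of $U$.*

PROOF. Take the point to be $0$, and set $C(0)=0$. The functions $\Psi,K\Psi,K^2\Psi$ remain independent for $(u,\tau)$ near $(0,0)$, so (A.12) gives

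$$q'=c''=c_\tau-2cc'=0.$$

The same holds near every point of rank 3. Thus, on the component $J$ of the rank-3 set containing $0$, $q(\cdot,0)$ is a constant $\kappa$ and $C=c_0u+c_1u^2/2$. Extend $\mathbf h$ to $\mathbb R$ as a solution of $\mathbf h''=\kappa\mathbf h$. Then $\mathbf h'=\Lambda\mathbf h$ for a constant matrix $\Lambda$.

*Suppose that $\phi(0,\cdot)$ has bounded support.* By (A.10), so does $\phi(u,\cdot)$, uniformly for $u$ in bounded subsets of $J$. At an endpoint of $J$ lying in $I$, this function would be nonzero with bounded support, and hence of rank 3. This is impossible, so $J=I$ and Lemma A.5 applies.

*Suppose that $\phi(0,\cdot)$ has unbounded support.* Put $\rho=1-2c_1\tau$. Solving $c_\tau=2cc'$, and then the second equation of (A.9) along characteristics, gives

$$c=\frac{c_0+c_1u}{\rho},\qquad(H,gH)^{\mathsf T}=\rho^{1/2}\,\mathbf h\Big(\frac{u+2c_0\tau}{\rho}\Big)$$

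on some rectangle $|u|<\eta$, $0\le\tau<\eta$. By (A.10), the vector

$$\mathbf w=\{\rho\,\partial_u+(c_0+c_1u)\partial_r-\Lambda\}(G,G^m)^{\mathsf T}$$

vanishes there for all $r>0$. The operator in braces commutes with $\partial_\tau\partial_r+\partial_u^2$. So $\mathbf w$ solves the wave equation in (A.7) for all $u\in\mathbb R$ and $r,\tau>0$.

Take

$$O_2=\{0<\tau<\eta,\ u^2<4r(\eta-\tau)\},\qquad O_1=O_2\cap\{|u|<\eta\}.$$

The characteristic planes are $r=\text{const}$, $\tau=\text{const}$, and $\pm u+ar+(\eta-\tau)/a=b$ with $a>0$. A plane of the last kind can meet $O_2$ only if $b>0$, by the arithmetic–geometric mean inequality. Every characteristic plane meeting $O_2$ therefore meets it at a point with $u=0$, and Holmgren's theorem gives $\mathbf w=0$ in $O_2$.

Letting $\tau\downarrow0$, we find $(\partial_u+C'\partial_r-\Lambda)(\phi,m\phi)^{\mathsf T}=0$ in distributions on $r>u^2/(4\eta)$. On each bounded interval of $u$, and for sufficiently large $r$, it follows that

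$$(\phi,m\phi)^{\mathsf T}(u,r)=\mathbf h(u)\,\psi(0,r-C(u))\quad\text{a.e.}\tag{A.13}$$

The last factor is positive for arbitrarily large $r$. Hence $h_0\ge0$ and $h_1=mh_0$ a.e. Since $m$ is bounded and $\mathbf h$ has no zero, $h_0>0$ everywhere. Thus $I=\mathbb R$, and $m=h_1/h_0$ is analytic on $\mathbb R$.

This argument applies to every member of $\mathcal M$ that is nonconstant near $0$, and these members span $\mathcal M$. By analyticity and Lemma A.4, $\mathcal M=\mathrm{Span}(1,m)$ on $\mathbb R$. Finally, (A.8) gives $K\psi'=\tilde c(u)\psi$ on $\mathbb R$ for some $\tilde c$, and (A.13) identifies $\tilde c$ as $C'$. Lemma A.5 applies. ∎

### *The Weierstrass case*

**LEMMA A.7.** *If the largest rank is 2, then (S) or (W) holds after an affine change of $X$.*

PROOF. Let $J$ be a component of the rank-2 set. By (A.10), $\psi(u,r)=F(r-C(u))$ for large $r$, where $F$ is an exponential polynomial. Both sides are analytic in $r$, so this holds for all $r>0$.

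The space $\mathcal E=\mathrm{Span}(F,KF)$ is invariant under $K$ and under translations. Let $\lambda_1,\lambda_2$ be the eigenvalues of $K$ on $\mathcal E$. They have positive real parts, because the elements of $\mathcal E$ decay. Put $k_1=\lambda_1+\lambda_2>0$ and $k_2=\lambda_1\lambda_2$.

*Step 1: an equation for $q$.* By (A.7), all Taylor coefficients of $G$ at $\tau=0$ lie in $\mathcal E$, and so do those of $\Psi$. Substitute $K^2=k_1K-k_2$ in (A.12). Since $\psi$ and $K\psi$ are independent,

$$k_1q'+2c''=0,\qquad c_\tau=2cc'-k_2q'\tag{A.14}$$

as formal power series in $\tau$. In particular, $\gamma=2c'+k_1q$ does not depend on $u$. Differentiating $\gamma$ in $\tau$, and using (A.11) and (A.14), gives

$$\tfrac12(k_1^2-4k_2)\,q''=k_1^2q^2+\gamma_\tau-\gamma^2.\tag{A.15}$$

If $q(\cdot,0)$ is constant on $J$, then $C$ is a polynomial of degree at most two. At an endpoint $b\in I$ of $J$, the nonzero function $\phi(b,\cdot)=h_0(b)F(\cdot-C(b))$ would still have rank 2. So $J=I$, and Lemma A.5 gives (S). We may therefore assume that $q(\cdot,0)$ is nonconstant on every component.

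*Step 2: the variance ratio is 3.* Now $k_1^2\ne4k_2$, and (A.15) reads

$$q''=\ell q^2+e(\tau),\qquad\ell=\frac{2k_1^2}{k_1^2-4k_2}\ne0.$$

Put $\mathcal L=\partial_u^2-2\ell q$. Then $\mathcal Lq'=0$, and $\mathcal Lq_\tau=e_\tau$ is constant in $u$. From here on set $\tau=0$. We have $q'^2=\frac23\ell q^3+2eq+\text{const}$, and (A.11) becomes

$$q_\tau=2cq'+\tfrac12k_1(\ell-4)q^2+2\gamma q+\tfrac12k_1e.$$

Also,

$$\mathcal L(2cq')=-k_1q'^2+2(\gamma-k_1q)q'',\qquad\mathcal L(q^2)=2q'^2+2eq.$$

These are cubic polynomials in $q$, with leading coefficients $-\frac83k_1\ell$ and $\frac43\ell$. Thus $\mathcal Lq_\tau$ is a polynomial in $q$ whose cubic coefficient is $\frac23k_1\ell(\ell-8)$. As $q$ is nonconstant, $\ell=8$. Equivalently, $\{\lambda_1,\lambda_2\}=\{3\nu,\nu\}$ with $\nu=k_1/4>0$.

*Step 3: the local form.* The equation for $q'^2$ now gives $q=3\wp(2\hat u)$, where $\hat u=u-u_0$, the invariants are real, and $u_0$ may be complex. By the duplication formula in (A.2), the solutions of $h''=qh$ are $\wp'(\hat u)^{-1/2}\{a+b\wp(\hat u)\}$. Equivalently, they are

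$$\sigma(2\hat u)^{-1/2}\sigma(\hat u)^2\{a+b\wp(\hat u)\}.$$

Since $C''=\gamma/2-2\nu q$, the function $C$ equals $\frac32\nu\log\sigma(2\hat u)$ plus a polynomial of degree at most two. Moreover, $F$ is a combination of $e^{-r/(3\nu)}$ and $e^{-r/\nu}$ with nonzero coefficients. Hence, on $J$,

$$\phi=\sigma(\hat u)^2\{a_0+b_0\wp(\hat u)\}\{e^{-Q}+\delta\sigma(2\hat u)e^{-3Q}\},\qquad m=\frac{a_1+b_1\wp(\hat u)}{a_0+b_0\wp(\hat u)}.\tag{A.16}$$

Here $\delta\ne0$, and $Q-r/(3\nu)$ is a polynomial in $u$ of degree at most two. The expression for $\phi$ is entire in $u$.

*Step 4: continuation of the density.* Consider the maximal open subinterval of $I$ that contains $J$ and on which $\phi$ equals this entire function. Suppose that it has a finite endpoint $b$.

If $b\notin I$, then $\phi$ vanishes beyond $b$. It therefore vanishes to infinite order at $b$, which is impossible for a nonzero entire function.

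If $b\in I$, choose $r_1,r_2$ so that

$$\phi(u,r_1)K\phi(u,r_2)-\phi(u,r_2)K\phi(u,r_1)$$

is not identically zero on $J$. This smooth function has at $b$ the Taylor series of a nonzero entire function, so it has no zeros just beyond $b$. There the rank is 2, and by Step 3, $\phi$ again agrees with an entire function. The two entire functions have the same Taylor series at $b$, which contradicts maximality.

Thus $I=\mathbb R$, and the formula for $\phi$ holds everywhere.

*Step 5: real parameters.* Suppose that $\sigma(2\hat u)$ has no zero for real $u$. Then the rank is 2 everywhere and $J=\mathbb R$. So $m$ is a bounded, strictly monotone, linear fractional function of $\wp(\hat u)$ on $\mathbb R$. We check that this cannot happen.

- In the nondegenerate and trigonometric cases, $\wp$ has a nonzero real period, which contradicts monotonicity.
- In the rational case, $q=\frac34\hat u^{-2}$ is real only if $u_0$ is real, and then there is a zero.
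- In the remaining case, $\wp(u)=k^2/3+k^2/\sinh^2(ku)$ with $k>0$. For $q$ to be real and without real poles, $4k\,\mathrm{Im}\,u_0$ must be an odd multiple of $\pi$. Then $m$ is a real nonconstant linear fractional function of $\sinh\{2k(u-\mathrm{Re}\,u_0)\}$, and is unbounded.

There is therefore a real zero. By periodicity we may use it as $u_0$ in Step 3, and translate it to $0$. Using $|\sigma(2u)|$ on $J$ in that step makes all constants real. Rescale $V$ so that $\nu=1/6$. Since a spherical density is determined by one marginal, $f$ has the form required by (W).

*Step 6: continuation of the link.* Let $m\in\mathcal M$, and let $\tilde m$ be the expression in (A.16) that agrees with it on $J$. By (A.4) and Lemma A.2, $D_m$ is odd under $R$. By (A.3), so is $D_{\tilde m}$. Hence the same holds for $D_\Delta$, where $\Delta=m-\tilde m$.

Suppose that $\Delta=0$ a.e. on a bounded interval. The functions $\alpha_1,\alpha_3$ are nonzero a.e., so for almost all $u,\tilde u$ in that interval, oddness gives

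$$\Delta\{(3\tilde u-u)/2\}=\Delta\{(u+\tilde u)/2\}=0.$$

Thus $\Delta=0$ a.e. on the concentric interval of twice the length. Starting inside $J$ and repeating, we get $m=\tilde m$ a.e. on $\mathbb R$. This proves (W). ∎

PROOF OF (b)⇒(d). By Lemmas A.6 and A.7, only the case of rank 1 throughout $I$ remains. Then $\phi=a(u)e^{-r/\lambda(u)}$, with $a$ and $\lambda$ smooth and positive. Dividing (A.8) by $\phi$ gives

$$\lambda m''+2m'\{(\lambda a)'/a+r\lambda'/\lambda\}=g_1.$$

The coefficient of $r$ must vanish, so $\lambda'm'=0$ for every $m\in\mathcal M$. By (A.1), $\lambda$ is constant. Hence $V$ is spherical normal and independent of $U$. Since $Y\perp\!\!\!\perp V\mid U$, rescaling $V$ gives (N). This completes the proof of Theorem 3.1. ∎
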